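\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Activity Maximization in Linear Threshold Networks Is Equivalent to Densest $k$-Subgraph up to Polylogarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In activity maximization, we choose $k\ge 2$ seed users to maximize the expected strength of the ties whose two ends are both reached by a cascade. When nothing spreads, this is the densest $k$-subgraph problem (D$k$S). Does diffusion add any difficulty of its own? For the linear threshold model we show that it adds almost none. Every $\alpha$-approximation for D$k$S gives a randomized $O(\alpha\log^7 n)$-approximation for activity maximization with the same number of nodes $n$ and the same budget. The proof rests on a structure theorem: up to polylogarithmic factors, every linear threshold network can be replaced by a single linear step of diffusion, for all users and all seed sets at once. For the independent cascade model we obtain a similar equivalence when the probabilities entering each node sum to at most a constant below one. When they may sum to one, the problem encodes Label Cover. Assuming the Projection Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$, it then has no polynomial time $n^c$-approximation for some $c>0$, even on acyclic networks with weighted cascade probabilities and unit strengths.
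\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose you run a public campaign on a messaging platform, and what you want is conversation. A tie between two users pays off only when your story has reached both of them. You may tell the story to $k$ users and let it spread. How close to the best choice can an efficient algorithm get?

This is the \emph{activity maximization} problem of Wang, Yang, Pei and Chen~\cite{wang}, who studied it under the independent cascade (IC) model and the linear threshold (LT) model. They gave an algorithm whose guarantee depends on the data. They also showed that the problem is at least as hard to approximate as the densest $k$-subgraph problem (D$k$S). Their reduction sets every diffusion parameter to zero, so it leaves open what the diffusion itself costs. If you had a good algorithm for dense subgraphs, could you choose good seeds?

Why not weight each pair of users by the activity they generate together, and look for a dense subgraph? The trouble is overlap. Many seeds can reach the same user, so the pair weights may count one conversation on the order of $k^2$ times. The densest subgraph may then consist of seeds that merely repeat each other. In this paper, we show that under the LT model the overlap can be removed in advance, while under the IC model it is strong enough to encode Label Cover. Our contributions are as follows. Throughout, $k\ge 2$.

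First, we prove a hardness result in which the diffusion does the work. An $\alpha$-approximation under the IC model lets one satisfy a $2^{-O(\sqrt{\log N\log 2\alpha})}$ fraction of any satisfiable projection game of size $N$. Here $\alpha$ is the ratio on networks of size polynomial in $N$. Under the Projection Games Conjecture and $\mathrm{P}\neq\mathrm{NP}$, this rules out a fixed polynomial ratio. To our knowledge, no such consequence of the conjecture is known for D$k$S. The hard networks are acyclic, and use the directed form of the parameter settings in the experiments of~\cite{wang}.

Second, we prove a structure theorem for the LT model. For every network, there is one linear function per user that never exceeds that user's activation probability. Moreover, every seed set can be exchanged for a fractional one, larger by a factor $O(\log n)$, on which these functions recover an $\Omega(1/\log^2 n)$ fraction of every user's activation probability. Under the IC model, the product of these two losses can be forced to be $\Omega(\sqrt n)$.

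Third, as our main result, we prove the converse of the reduction in~\cite{wang} for the LT model. Any $\alpha(n,k)$-approximation for D$k$S, used as a black box, gives a randomized $O(\alpha(n,k)\log^7 n)$-approximation for activity maximization, with arbitrary strengths and on arbitrary networks. The two problems thus have the same approximability up to polylogarithmic factors, whatever that turns out to be.

Last, we extend the equivalence to IC networks in which the probabilities entering each node sum to at most $1-\eta$, for a fixed $\eta>0$. Our hard networks lie at the boundary $\eta=0$.

Section~\ref{sec:form} states the problem. Section~\ref{sec:hard} proves the hardness result. Section~\ref{sec:bounds} develops the structure theorem, and Section~\ref{sec:poll} turns it into the reduction. Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:con} concludes. Table~\ref{tab:notation} lists the main symbols.

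\section{Problem Formulation}\label{sec:form}

We recall the two diffusion models and then define the two problems that we compare. Logarithms are to base $2$, and $\eu$ is Euler's number.

\begin{table}[t]
\centering\small
\begin{tabular}{|c|l|}
\hline
Notation & Description\\ \hline
$G=(V,E,B)$, $n$ & A network with diffusion parameters $B$, and its number of nodes\\ \hline
$A_{u,v}$, $T$ & The strength of edge $(u,v)$, and the sum of all strengths\\ \hline
$R(u)$ & The random set of nodes that reach $u$ through live edges\\ \hline
$p_u(S)$ & The probability that seed set $S$ activates $u$\\ \hline
$\delta_A(S)$, $\OPT$ & The activity of $S$, and its maximum over $|S|\le k$\\ \hline
$\delta_L$, $\delta_P$, $\delta_Q$ & The common seed, product and quadratic lower bounds on $\delta_A$\\ \hline
$\Phi(\Lambda)$ & The agreement of a list assignment in a projection game\\ \hline
$q$ & A flattening of the network\\ \hline
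\end{tabular}
\caption{Main symbols.}\label{tab:notation}
\end{table}

\subsection{Diffusion Models}

A network $G=(V,E,B)$ is a directed graph without loops, with a rational number $B_{u,v}\in[0,1]$ on each edge. Set $B_{u,v}=0$ for $(u,v)\notin E$. We use the live-edge form of both models~\cite{kkt}.

In the IC model, each edge $(u,v)$ is live independently with probability $B_{u,v}$. The \emph{weighted cascade} is the case $B_{u,v}=1/\mathrm{indeg}(v)$.

In the LT model, $\sum_u B_{u,v}\le 1$ for every $v$. Each node $v$ independently picks at most one in-neighbor, choosing $u$ with probability $B_{u,v}$, and the picked edge is live.

Let $R(u)$ be the set of nodes with a live path to $u$, including $u$. A seed set $S$ activates $u$ when $S\cap R(u)\neq\emptyset$, and $p_u(S)$ denotes the probability of this event. In the LT model, the active set has the same distribution as in the following process~\cite{kkt}. Each node draws an independent uniform threshold in $[0,1]$, and becomes active once the weight from its active in-neighbors reaches that threshold.

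\subsection{Activity Maximization}

Each edge has a rational strength $A_{u,v}\ge0$, and $T=\sum_{(u,v)\in E}A_{u,v}>0$. The \emph{activity} of a seed set is
\[
\delta_A(S)=\sum_{(u,v)\in E}A_{u,v}\Pr[S\text{ activates both }u\text{ and }v].
\]
Given a budget $2\le k\le n$, activity maximization asks for a set of at most $k$ nodes with the largest activity. Seeding both ends of the strongest edge shows that the optimum satisfies
\begin{equation}\label{eq:opt}
\OPT\ge T/n^2 .
\end{equation}

D$k$S asks for at most $k$ vertices of an unweighted graph that induce as many edges as possible. An \emph{$\alpha$-approximation} is a polynomial time algorithm that attains at least $1/\alpha$ times the optimum. A randomized one must do so with probability at least $2/3$.

\section{Hardness under the IC Model}\label{sec:hard}

In this section, we reduce projection games to activity maximization. We first express the agreement among lists of labels as an activity. We then extract a labeling from such lists, and finally draw the consequences for approximation.

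\subsection{Projection Games}

A \emph{projection game}, or Label Cover instance, consists of a bipartite graph $(Y,Z,\cE)$ without isolated vertices, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. Parallel edges are allowed. A labeling $\sigma$ satisfies $e=(y,z)$ if $\pi_e(\sigma(y))=\sigma(z)$. The \emph{value} is the largest fraction of edges satisfied by one labeling, and the game is \emph{satisfiable} if its value is $1$. Its \emph{size} is $N=|\cE||\Sigma|$.

Let $d_z$ be the degree of $z\in Z$, and let $d_z(U)$ count the edges between $z$ and $U\subseteq Y$. A \emph{list assignment} $\Lambda$ on $U$ gives each $y\in U$ a set $\Lambda_y\subseteq\Sigma$, and gives every other $y$ the empty set. Write $|\Lambda|=\sum_y|\Lambda_y|$. Let $\chi_{z,b}(\Lambda)$ count the edges $e=(y,z)$ with $b\in\pi_e(\Lambda_y)$, and define
\[
\Phi(\Lambda)=\sum_{z\in Z}\sum_{b\in\Sigma}\frac{\chi_{z,b}(\Lambda)^2}{d_z},
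\qquad
\kappa(U)=\sum_{z\in Z}\frac{d_z(U)^2}{d_z}.
\]
We call $\Phi$ the \emph{agreement}. We regard a labeling of $U$ as an assignment of singleton lists. The restriction of a satisfying labeling to $U$ has agreement exactly $\kappa(U)$. Note that $\kappa(U)\ge1/N$ when $U\ne\emptyset$.

\subsection{Agreement as Activity}

An edge contributes once to $\chi_{z,b}$, however many labels in its list project to $b$. A long weighted cascade behaves in the same way, because it forgets how strongly it was started.

\begin{lemma}\label{le:encode}
Fix one of the settings $A\equiv1$ and $A=B$. Given a projection game of size $N$ and a nonempty $U\subseteq Y$, one can build in polynomial time an acyclic weighted cascade network and a number $\nu>0$ with the following properties. The network has at most $N^{100}$ nodes, including a node $(y,a)$ for each $y\in U$ and $a\in\Sigma$. For every seed set $S$ with $|S|\le N$, the lists $\Lambda^S_y=\{a:(y,a)\in S\}$ satisfy
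\[
\frac{\Phi(\Lambda^S)}8-\frac1{32N^2}\le\frac{\delta_A(S)}{\nu}\le4\Phi(\Lambda^S)+\frac1{32N^2}.
\]
\end{lemma}

\begin{proof}
Let $t=|\Sigma|$, $\zeta=N^{-15}$ and $m=N^{45}$. For each of the $N$ pairs of an edge $e=(y,z)\in\cE$ and a label $b$, create a chain of blocks $C_0(e,b),\dots,C_t(e,b)$, each with $m$ nodes. Every node of $C_0(e,b)$ receives an edge from each node $(y,a)$ with $\pi_e(a)=b$. There are no such nodes if $y\notin U$. For $i\ge1$, every node of $C_i(e,b)$ receives an edge from every node of $C_{i-1}(e,b)$.

For each $z$ and $b$, create an audience block $H(z,b)$. Each of its nodes receives an edge from every node of $C_t(e,b)$, for all edges $e$ at $z$. If $A\equiv1$, this block has $m^2$ nodes and we put $\mu=m^3$. If $A=B$, it has $m^2d_z$ nodes and we put $\mu=m^2$. In both settings the edges entering $H(z,b)$ have equal strengths, with sum $\mu d_z$. The edges entering audience blocks thus have total strength $\mu N$. All other edges together have strength at most $2N^2\mu/m\le2N^2\zeta\mu$. There are at most $N+2N^{47}+N^{91}\le N^{100}$ nodes.

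Fix $S$. Let $f_0(e,b)$ be the probability that a given node of $C_0(e,b)$ has a live edge from a seed. It is $0$ if $b\notin\pi_e(\Lambda^S_y)$, and lies in $[1/t,1]$ otherwise. Let $\varphi(f)=1-\eu^{-f}$, write $\varphi^t$ for its $t$-th iterate, and set
\[
g_{z,b}=\frac1{d_z}\sum_{e\text{ at }z}\varphi^t(f_0(e,b)).
\]

We first show that the cascade follows these numbers. Reveal the blocks in topological order. Consider a block other than a first block $C_0(e,b)$. Its nodes have the same $d\ge m$ in-neighbors. If a fraction $f$ of these are active, each node independently has a live edge from an active in-neighbor with probability $1-(1-1/d)^{fd}$. This is within $1/d\le\zeta$ of $\varphi(f)$. By Hoeffding's inequality, the fraction of nodes with such an edge is within $\zeta$ of its mean, except with probability $2\exp(-2\zeta^2m)$. Seeds inside the block change the active fraction by at most $N/m\le\zeta$. So the active fraction is within $3\zeta$ of $\varphi(f)$. In the same way, the active fraction of $C_0(e,b)$ is within $3\zeta$ of $f_0(e,b)$.

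There are at most $2N^2$ blocks, so all these estimates hold except with probability $4N^2\exp(-2N^{15})\le\zeta/N$. Suppose they hold. Since $\varphi$ is $1$-Lipschitz, the errors along a chain add up to at most $3(t+2)\zeta\le6N\zeta$. Hence the fraction of edges entering $H(z,b)$ with both ends active is within $12N\zeta$ of $g_{z,b}\varphi(g_{z,b})$. Accounting also for the other edges and for the failure event, we get
\begin{equation}\label{eq:meanfield}
\Big|\frac{\delta_A(S)}\mu-\sum_{z,b}d_z\,g_{z,b}\,\varphi(g_{z,b})\Big|\le12N^2\zeta+2N^2\zeta+\zeta\le15N^2\zeta .
\end{equation}

Next we estimate $g_{z,b}$. For $f>0$ we have
\[
\frac12\le\frac1{\varphi(f)}-\frac1f\le1 .
\]
The left inequality follows from $1/\varphi(f)=\frac12+\frac12\coth(f/2)$, and the right one from $\eu^f\ge1+f$. Thus $\varphi^t(f)\in[1/(2t),2/t]$ for every $f\in[1/t,1]$. It follows that $td_zg_{z,b}$ lies between $\chi_{z,b}(\Lambda^S)/2$ and $2\chi_{z,b}(\Lambda^S)$. Also $g/2\le\varphi(g)\le g$ on $[0,1]$. The sum in~\eqref{eq:meanfield} therefore lies between $\Phi(\Lambda^S)/(8t^2)$ and $4\Phi(\Lambda^S)/t^2$. Take $\nu=\mu/t^2$ and note that $15N^2\zeta t^2\le15N^{-11}\le1/(32N^2)$.
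\end{proof}

\subsection{From Lists to Labelings}

The budget limits only the total length of the lists. An algorithm may spend it on a few long lists, and these say little about any one label. The next lemma shows that it has then found a much smaller part of the game on which we can start again.

\begin{lemma}\label{le:split}
Let $\Delta\ge1$, and let $\tau\ge2$ be an integer. Let $\Lambda$ be a list assignment on $U\neq\emptyset$ with $|\Lambda|\le|U|$ and $\Phi(\Lambda)\ge4\kappa(U)/\Delta$. In polynomial time one can find either
\begin{itemize}
\item[(a)] a labeling $\sigma$ of $U$ with $\Phi(\sigma)\ge\kappa(U)/(\Delta\tau^2)$, or
\item[(b)] a nonempty $U'\subseteq U$ with $|U'|\le|U|/\tau$ and $\kappa(U')/|U'|\ge\kappa(U)/(\Delta|U|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $\chi_{z,b}$ is monotone and subadditive under unions of list assignments. The same holds for $\sqrt\Phi$, which is a weighted Euclidean norm of these numbers. Split $\Lambda$ into its short lists, of length at most $\tau$, and its long lists. One of the two parts has agreement at least $\Phi(\Lambda)/4\ge\kappa(U)/\Delta$.

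Suppose it is the short part. This part is a union of at most $\tau$ partial labelings, so one of them has agreement at least $\kappa(U)/(\Delta\tau^2)$. Any extension of it to $U$ gives~(a).

Suppose it is the long part $\Lambda'$. For $i\ge1$ let $U_i=\{y:|\Lambda'_y|\ge i\}$. Then $|U_i|\le|U|/\tau$ and $\sum_i|U_i|\le|U|$. Summing over ordered pairs of edges $e=(y,z)$ and $e'=(y',z)$, possibly equal, we have
\[
\Phi(\Lambda')=\sum_z\frac1{d_z}\sum_{e,e'}|\pi_e(\Lambda'_y)\cap\pi_{e'}(\Lambda'_{y'})|
\le\sum_z\frac1{d_z}\sum_{e,e'}\min\{|\Lambda'_y|,|\Lambda'_{y'}|\}
=\sum_{i\ge1}\kappa(U_i).
\]
Some nonempty $U_i$ therefore has $\kappa(U_i)/|U_i|\ge\Phi(\Lambda')/|U|$, which gives~(b).
\end{proof}

\subsection{Approximability}

\begin{theorem}\label{th:hard}
Fix one of the settings $A\equiv1$ and $A=B$. Suppose activity maximization under the IC model has an $\alpha(n)$-approximation on acyclic weighted cascade networks, where $\alpha\ge1$ is nondecreasing. Then, given a satisfiable projection game of size $N$, one can find in polynomial time a labeling that satisfies at least a fraction
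\[
2^{-O\left(\sqrt{\log N\cdot\log(2\alpha(N^{100}))}\right)}
\]
of the edges. The hidden constant is absolute. If the given algorithm is randomized, so is the new one.
\end{theorem}

\begin{proof}
Let $\alpha=\lceil\alpha(N^{100})\rceil$. If $\alpha>N$, it suffices to satisfy one edge. So assume $\alpha\le N$. We can try all such values, and hence may treat $\alpha$ as known. Put $\Delta=256\alpha$.

For every nonempty $U\subseteq Y$ we can obtain lists as required by Lemma~\ref{le:split}. If $|U|=1$, try all labels. Otherwise, run the algorithm with budget $|U|$ on the network of Lemma~\ref{le:encode}. A satisfying labeling gives a feasible seed set of agreement $\kappa(U)$. Since $1/(32N^2)\le\kappa(U)/(32\alpha)$, the returned set $S$ has
\[
4\Phi(\Lambda^S)\ge\frac{\kappa(U)}{8\alpha}-\frac2{32N^2}\ge\frac{\kappa(U)}{16\alpha}.
\]
That is, $\Phi(\Lambda^S)\ge4\kappa(U)/\Delta$. This inequality can be checked exactly. A randomized algorithm is run $N$ times per call, and we abort if the check never passes.

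Let $\tau=\lceil2^{\sqrt{\log N\log\Delta}}\rceil$ and $r=\log N/\log\tau$. Start from any nonempty $U_0\subseteq Y$ and apply Lemma~\ref{le:split} repeatedly, passing to $U'$ in case~(b). This case occurs at most $r$ times. We end with a nonempty $U\subseteq U_0$ and a labeling $\sigma$ of $U$ such that
\begin{equation}\label{eq:piece}
\frac{\Phi(\sigma)}{|U|}\ge\frac1{\Delta^{r+1}\tau^2}\cdot\frac{\kappa(U_0)}{|U_0|}.
\end{equation}

Now group the vertices of $Y$ by degree into at most $\log N$ ranges $[D,2D)$. Some group $Y_0$ has $D|Y_0|\ge|\cE|/(2\log N)$. While at least half of $Y_0$ is unlabeled, let $U_0$ be the unlabeled part and label a subset of it as in~\eqref{eq:piece}. In each round, the Cauchy--Schwarz inequality gives
\[
\frac{\kappa(U_0)}{|U_0|}\ge\frac{(D|U_0|)^2}{|\cE||U_0|}\ge\frac{D^2|Y_0|}{2|\cE|}.
\]
At the end, label the rest of $Y$ arbitrarily. The numbers $\chi_{z,b}$ add over disjoint pieces, so the agreement of the whole labeling is at least the sum of the agreements of the pieces. This sum is at least
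\[
\frac{|Y_0|}2\cdot\frac{D^2|Y_0|}{2|\cE|\Delta^{r+1}\tau^2}\ge\frac{|\cE|}{16\Delta^{r+1}\tau^2\log^2N}.
\]
Give each $z$ a label $b$ that maximizes $\chi_{z,b}$. Since $\sum_b\chi_{z,b}=d_z$, the number of satisfied edges is $\sum_z\max_b\chi_{z,b}\ge\Phi$. Finally, $\Delta\le256N$, so each of $\Delta^r$, $\Delta$, $\tau^2$ and $\log^2N$ is at most $2^{O(\sqrt{\log N\log\Delta})}$.
\end{proof}

We combine Theorem~\ref{th:hard} with two statements about projection games. The Projection Games Conjecture of Moshkovitz~\cite{mosh} implies that, for some $c_0>0$, it is NP-hard to distinguish value $1$ from value at most $N^{-c_0}$. This is the only part of the conjecture that we use. Unconditionally, for every $\epsilon'>0$, distinguishing value $1$ from value at most $2^{-\log^{1-\epsilon'}N}$ is NP-hard under quasi-polynomial time reductions. This follows from the PCP theorem~\cite{almss} and parallel repetition~\cite{raz}.

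\begin{corollary}\label{co:hard}
Consider activity maximization under the IC model on acyclic weighted cascade networks, with $A\equiv1$ or with $A=B$.
\begin{itemize}
\item[(i)] If the Projection Games Conjecture holds and $\mathrm{P}\neq\mathrm{NP}$, then for some $c>0$ there is no $n^c$-approximation.
\item[(ii)] Unless NP has quasi-polynomial time algorithms, there is no $2^{\log^{1-\epsilon}n}$-approximation for any $\epsilon\in(0,1)$.
\end{itemize}
Both statements extend to randomized algorithms under the randomized versions of the assumptions on NP.
\end{corollary}

\begin{proof}
For $\alpha(n)=n^c$, the fraction in Theorem~\ref{th:hard} is $N^{-O(\sqrt c)}$ for large $N$. This exceeds $N^{-c_0}$ if $c$ is small. For $\alpha(n)=2^{\log^{1-\epsilon}n}$, the fraction is $2^{-O(\log^{1-\epsilon/2}N)}$, and we take $\epsilon'=\epsilon/3$. In each case, counting the satisfied edges decides the gap problem.
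\end{proof}

\section{Lower Bounds and Upper Bounds}\label{sec:bounds}

We now turn to the positive results. We first bound the activity within a factor of two, using the individual activation probabilities. We then bound these probabilities from both sides by linear functions.

\subsection{Bounds on the Activity}

Define
\[
\delta_L(S)=\sum_{(u,v)\in E}A_{u,v}\Pr[S\cap R(u)\cap R(v)\ne\emptyset],
\qquad
\delta_P(S)=\sum_{(u,v)\in E}A_{u,v}\,p_u(S)\,p_v(S).
\]
The first function is the submodular lower bound of~\cite{wang}. The second supplies what it misses.

We need some notation for the LT model. Put $P(v,u)=B_{u,v}$, so the rows of $P$ sum to at most $1$. A \emph{path} is a sequence $\gamma=(v_0,\dots,v_j)$ of distinct nodes, with $j\ge0$. Its weight is $w(\gamma)=\prod_{i=1}^jP(v_{i-1},v_i)$. Let $\Gamma_u$ be the random path that starts at $u$ and follows the picks, until there is no pick or a node would repeat. Its node set is $R(u)$. A path $\gamma$ from $u$ is a prefix of $\Gamma_u$ with probability $w(\gamma)$. An \emph{$S$-path} is a path whose last node, and no other, lies in $S$. Thus $p_u(S)$ is the total weight of the $S$-paths from $u$.

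\begin{theorem}\label{th:two}
Under the IC model and the LT model, every seed set $S$ satisfies
\[
\max\{\delta_L(S),\delta_P(S)\}\le\delta_A(S)\le\delta_L(S)+\delta_P(S).
\]
\end{theorem}

\begin{proof}
The bound $\delta_L\le\delta_A$ is immediate. Activation of a node is increasing in the independent edge states in the IC model, and decreasing in the independent thresholds in the LT model. By Harris's inequality~\cite{harris}, two events that are monotone in the same direction in independent variables are nonnegatively correlated. Hence $\delta_P\le\delta_A$.

For the upper bound, consider the event that $u$ and $v$ are active but no seed reaches both. It suffices to bound its probability by $p_u(S)p_v(S)$.

In the LT model, $\Gamma_u$ and $\Gamma_v$ then begin with $S$-paths $\gamma$ and $\gamma'$. These share no node, since from a shared node they would follow the same picks to the same seed. Two given disjoint paths occur together with probability $w(\gamma)w(\gamma')$. Summing over the pairs gives the bound.

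In the IC model, live paths from $S$ to $u$ and from $S$ to $v$ are likewise disjoint. The van den Berg--Kesten inequality~\cite{bk} says that two increasing events have disjoint witnesses with probability at most the product of their probabilities. This gives the bound.
\end{proof}

\subsection{Linear Bounds on the Diffusion}

A \emph{$(K,\beta)$-flattening} of a network is a nonnegative matrix $q$, indexed by $V\times V$, with two properties.
\begin{itemize}
\item[(F1)] For all $u\in V$ and $S\subseteq V$, we have $\sum_{c\in S}q(u,c)\le p_u(S)$.
\item[(F2)] For every $S\subseteq V$ there is $x\in[0,1]^V$ with $\sum_cx_c\le\beta|S|$ such that
\[
p_u(S)\le K\sum_cq(u,c)\,x_c\qquad\text{for all }u\in V.
\]
\end{itemize}
By (F1) with $S=V$, each row of $q$ sums to at most $1$. We can thus read $q$ as a diffusion with a single step, in which $u$ listens to node $c$ with probability $q(u,c)$. Property (F1) says that this diffusion never promises too much. Property (F2) says that it can imitate any seed set, provided that the seeds may be moved.

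To construct a flattening under the LT model, we cut each path from a user to a seed at a suitable node. There should be few possible cuts as seen from the user, and few as seen from the seed. The second requirement is the delicate one, because a seed can influence very many nodes. We meet it by cutting only at nodes that are about as influential as the seed.

Let $\rho=1-1/n$, and define
\[
h(v)=\sum_{u\in V}\sum_{j\ge0}\rho^jP^j(u,v).
\]
Then $1\le h(v)\le n^2$, and $h$ is the unique solution of the linear system
\begin{equation}\label{eq:h}
h(v)=1+\rho\sum_ch(c)P(c,v).
\end{equation}
The \emph{level} of $v$ is $\ell(v)=\lfloor\log h(v)\rfloor$. There are at most $J=\lfloor2\log n\rfloor+1$ levels. Set
\[
\hat P(v,c)=\rho\,h(c)P(c,v)/h(v).
\]
By~\eqref{eq:h}, the rows of $\hat P$ sum to less than $1$. So $\hat P$ defines a second LT network, whose paths run from a seed toward the users it influences. Write $\hat w$ and $\hat\Gamma_s$ for its path weights and random paths.

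\begin{lemma}\label{le:reverse}
Let $\gamma$ be a path from $c$ to $s$ with $\ell(c)=\ell(s)$, and let $\bar\gamma$ be its reversal. Then $w(\gamma)\le2\eu\,\hat w(\bar\gamma)$.
\end{lemma}

\begin{proof}
If $\gamma$ has $j$ edges, the product telescopes to $\hat w(\bar\gamma)=\rho^jw(\gamma)h(c)/h(s)$. Here $h(c)/h(s)\ge1/2$ and $\rho^j\ge\rho^{n-1}\ge1/\eu$.
\end{proof}

Give the nodes distinct priorities. A node on a path is a \emph{record} if its priority exceeds that of every earlier node of the same level on that path. Let $\rec_\ell(\gamma)$ count the records of level $\ell$ on $\gamma$, and let $\rec(\gamma)$ count all its records. Put
\[
\lambda=\log(n+1),\qquad K_0=\lceil(J+5)\lambda\rceil .
\]
A path is \emph{bad} if it has more than $K_0$ records.

\begin{lemma}\label{le:order}
With probability at least $1-1/n$, a uniformly random priority order has both of the following properties.
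\begin{itemize}
\item[(i)] For all $u$ and $s$, the bad paths from $u$ to $s$ have total weight at most $p_u(\{s\})/(2n)$.
\item[(ii)] For all $s$, we have $\E[\rec_{\ell(s)}(\hat\Gamma_s)]\le4\lambda$, where the expectation is over $\hat\Gamma_s$ only.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a path $\gamma$ with $j$ nodes of level $\ell$. In a random order, these nodes are records independently, with probabilities $1,1/2,\dots,1/j$. Therefore
\[
\E\big[2^{\rec_\ell(\gamma)}\big]=\prod_{i=1}^j(1+1/i)=j+1\le n+1 .
\]
The relative orders within different levels are independent, so $\E[2^{\rec(\gamma)}]\le(n+1)^J$. Thus $\gamma$ is bad with probability at most $(n+1)^{-5}$. All paths from $u$ to $s$ together have weight $p_u(\{s\})$. By Markov's inequality, (i) fails for a given pair with probability at most $2n(n+1)^{-5}$.

Let $X_s$ be the expectation in (ii), viewed as a function of the order. Jensen's inequality and the displayed bound give $\E[2^{X_s}]\le n+1$. Hence $X_s>4\lambda$ with probability at most $(n+1)^{-3}$. By a union bound, the total failure probability is at most $3(n+1)^{-2}\le1/n$.
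\end{proof}

\begin{theorem}\label{th:flat}
Every LT network has an $(O(\log^2n),O(\log n))$-flattening. Specifically, for any order with the two properties in Lemma~\ref{le:order}, the matrix
\[
q(u,c)=\frac1{K_0}\Pr[c\text{ is one of the first }K_0\text{ records of }\Gamma_u]
\]
is a $(2K_0,\,8\eu\lambda)$-flattening.
\end{theorem}

\begin{proof}
The number of nodes of $S$ among the first $K_0$ records of $\Gamma_u$ is at most $K_0$, and it is zero unless $\Gamma_u$ meets $S$. Taking expectations proves (F1).

For (F2), fix $S$. Call a path \emph{headed} if its first and last nodes have the same level, and its first node has the highest priority among its nodes of that level. Let $x_c$ be the total weight of the headed $S$-paths from $c$. Then $0\le x_c\le p_c(S)\le1$.

A path ending at $s$ is headed exactly when its reversal ends in a record of level $\ell(s)$. The total $\hat w$-weight of these reversals is the expected number of prefixes of $\hat\Gamma_s$ that end in such a record. Lemmas~\ref{le:reverse} and~\ref{le:order}(ii) thus give
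\[
\sum_cx_c\le2\eu\sum_{s\in S}\E[\rec_{\ell(s)}(\hat\Gamma_s)]\le8\eu\lambda|S| .
\]

Now fix $u$. By Lemma~\ref{le:order}(i), the bad $S$-paths from $u$ weigh at most $\sum_{s\in S}p_u(\{s\})/(2n)\le p_u(S)/2$. Take any other $S$-path $\gamma$ from $u$, and let $s$ be its last node. Let $c$ be the node of highest priority among its nodes of level $\ell(s)$. Cut $\gamma$ into a path $\gamma'$ from $u$ to $c$ and a path $\gamma''$ from $c$ to $s$.

The path $\gamma'$ ends in the record $c$ and has at most $K_0$ records. All paths from $u$ with these two properties together weigh $K_0q(u,c)$. The path $\gamma''$ is a headed $S$-path from $c$, and all such paths together weigh $x_c$. The two parts determine $\gamma$, and $w(\gamma)=w(\gamma')w(\gamma'')$. Hence
\[
\frac{p_u(S)}2\le\sum_cK_0\,q(u,c)\,x_c ,
\]
which proves (F2).
\end{proof}

The network may have cycles and arbitrarily small weights. The matrix $q$ depends on neither the strengths nor the budget. The next theorem shows that no such statement holds for the IC model.

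\begin{theorem}\label{th:noflat}
For infinitely many $n$, there is an IC network on $n$ nodes in which every $(K,\beta)$-flattening has $K\beta\ge\sqrt{n/2}$.
\end{theorem}

\begin{proof}
Take the points and lines of a projective plane of order $r$ as nodes, so $n=2(r^2+r+1)$. Each line has an edge of probability $1$ to each of its $r+1$ points. For a point $u$, (F1) forces $q(u,c)=0$ unless $c$ is $u$ or a line through $u$.

The rows of $q$ sum to at most $1$, and there are as many lines as points. So some line $s$ has $\sum_{u\in s}q(u,s)\le1$. For every node $c\ne s$, at most one point $u\in s$ has $q(u,c)>0$. Thus $\sum_{u\in s}q(u,c)\le1$ for all $c$. Summing (F2) for $S=\{s\}$ over the points of $s$ gives $r+1\le K\beta$.
\end{proof}

\section{A Polling Based Reduction}\label{sec:poll}

In this section, we use a flattening to replace the activity by a quadratic function. We then estimate that function by polling, and maximize it with an algorithm for D$k$S.

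\subsection{A Quadratic Objective}

For a matrix $q$ and $x\in[0,1]^V$, define
\[
\delta_Q(x)=\sum_{(u,v)\in E}A_{u,v}(qx)_u(qx)_v=\sum_{c,c'}W(c,c')\,x_cx_{c'},
\]
where $W(c,c')=\sum_{(u,v)\in E}A_{u,v}q(u,c)q(v,c')$. We write $\delta_Q(S)$ when $x$ is the indicator vector of $S$. The next lemma tolerates a small additive error in (F2), which we need in Section~\ref{sec:sub}.

\begin{lemma}\label{le:quad}
Let $K,\beta\ge1$. Under either model, suppose that $q\ge0$ satisfies (F1), and satisfies (F2) with $p_u(S)$ replaced by $p_u(S)-1/(8n^2)$. Then $\delta_Q(S)\le\delta_A(S)$ for every $S$, and
\[
\tfrac34\OPT\le\max_{|S|\le k}\delta_L(S)+32K^2\beta^2\max_{|S|\le k}\delta_Q(S).
\]
\end{lemma}

\begin{proof}
Property (F1) and Theorem~\ref{th:two} give $\delta_Q(S)\le\delta_P(S)\le\delta_A(S)$.

Let $S^*$ be optimal, and let $x$ be its vector from (F2). Put $a_u=\min\{1,K(qx)_u\}$. Then $p_u(S^*)\le a_u+1/(8n^2)$, and all these probabilities and all $a_u$ lie in $[0,1]$. Hence $p_u(S^*)p_v(S^*)\le a_ua_v+1/(4n^2)$. Theorem~\ref{th:two} and~\eqref{eq:opt} now give
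\[
\OPT\le\delta_L(S^*)+K^2\delta_Q(x)+\OPT/4 .
\]

It remains to round $x$. Form $S'$ by including each $c$ independently with probability $x_c/(4\beta)$, so that $\E|S'|\le k/4$. Fix $c$ and $c'$, possibly equal. Both lie in $S'$ with probability at least $x_cx_{c'}/(16\beta^2)$. Independently of that, $S'$ contains $k-1$ or more other nodes with probability at most $k/(4(k-1))\le1/2$. Therefore
\[
\E\big[\delta_Q(S')\,\mathbf 1_{|S'|\le k}\big]\ge\delta_Q(x)/(32\beta^2).
\]
Some set of at most $k$ nodes attains this bound.
\end{proof}

\subsection{Estimation}

To \emph{sample row $u$} of $q$ means to return $c$ with probability $q(u,c)$, and nothing with the remaining probability. For the matrix in Theorem~\ref{th:flat}, we generate $\Gamma_u$, choose $i$ uniformly from $\{1,\dots,K_0\}$, and return the $i$-th record if it exists.

A \emph{poll} picks an edge $(u,v)$ with probability $A_{u,v}/T$. As in~\cite{wang}, it stores the set $R(u)\cap R(v)$ from one live-edge graph. It also samples rows $u$ and $v$ independently, and stores the resulting pair of nodes if both samples return one.

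Take $M=n^{11}$ independent polls. Let $\hat\delta_L(S)$ be $T/M$ times the number of stored sets that meet $S$. Let $\hat\delta_Q(S)$ be $T/M$ times the number of stored pairs with both nodes in $S$. These are unbiased estimates of $\delta_L(S)$ and $\delta_Q(S)$. By Hoeffding's inequality and a union bound, with probability at least $1-4\cdot2^n\eu^{-2n}$, every $S\subseteq V$ satisfies
\begin{equation}\label{eq:est}
|\hat\delta_L(S)-\delta_L(S)|,\ |\hat\delta_Q(S)-\delta_Q(S)|\ \le\ T/n^5\ \le\ \OPT/n^3 .
\end{equation}
The stored pairs form a multigraph on $V$, possibly with loops. Maximizing $\hat\delta_Q$ is a dense subgraph problem in this multigraph.

\subsection{The Reduction}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Activity Maximization from Dense Subgraphs}

\textbf{Input:} A network, strengths $A$, a budget $k$, a sampler for $q$, and an algorithm for D$k$S.
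\begin{enumerate}
\item Take $M$ polls.
\item Choose $k$ nodes greedily to maximize $\hat\delta_L$. Call this set $S_L$.
\item For $0\le i\le\lfloor\log M\rfloor$, let $G_i$ be the simple graph on $V$ whose edges are the unordered pairs of distinct nodes with multiplicity in $[2^i,2^{i+1})$. Run the D$k$S algorithm on each $G_i$.
\item Add one more candidate, the $k$ nodes with the most loops. Let $S_Q$ be the candidate from this step or Step 3 with the largest $\hat\delta_Q$.
\item Return $S_L$ if $\hat\delta_L(S_L)\ge\hat\delta_Q(S_Q)$, and $S_Q$ otherwise.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{th:main}
Let $k\ge2$. If D$k$S has a possibly randomized $\alpha(n,k)$-approximation, then activity maximization under the LT model has a randomized $O(\alpha(n,k)\log^7n)$-approximation. Conversely, an $\alpha(n,k)$-approximation for activity maximization under the LT model gives one for D$k$S.
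\end{theorem}

\begin{proof}
The second statement is Theorem~5 of~\cite{wang}, obtained by taking $B\equiv0$ and $A\equiv1$. We prove the first.

We may assume that $n$ is large, since instances with bounded $n$ can be solved by enumeration. We may also assume that $\alpha=\alpha(n,k)\le n^2$, since one edge already achieves this ratio. If the D$k$S algorithm is randomized, we repeat each call $n$ times and keep the best answer.

Solve~\eqref{eq:h}, choose a random priority order, and run Algorithm~1 with the matrix of Theorem~\ref{th:flat}. This takes polynomial time. With probability $1-O(1/n)$, the matrix is a $(K,\beta)$-flattening with $K=O(\log^2n)$ and $\beta=O(\log n)$, the estimates~\eqref{eq:est} hold, and all calls succeed. Assume this, and put
\[
\omega=\max\{\hat\delta_L(S_L),\hat\delta_Q(S_Q)\}.
\]

The greedy algorithm for maximum coverage attains at least $1-1/\eu$ times the optimum~\cite{nwf}. So $\hat\delta_L(S)\le2\omega$ whenever $|S|\le k$. For such a set $S$, the loops contribute at most $\omega$ to $\hat\delta_Q(S)$. The pairs in each $G_i$ contribute at most $2\alpha\omega$, because their multiplicities differ by a factor less than two. Hence $\hat\delta_Q(S)=O(\alpha\log n)\,\omega$. Lemma~\ref{le:quad} and~\eqref{eq:est} give
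\[
\tfrac34\OPT\le O(\alpha K^2\beta^2\log n)\,\omega+33K^2\beta^2\,\OPT/n^3 .
\]
For large $n$, it follows that $\OPT=O(\alpha K^2\beta^2\log n)\,\omega$.

Both $\delta_L$ and $\delta_Q$ are lower bounds on $\delta_A$. The returned set thus has activity at least $\omega-\OPT/n^3$. Since $\alpha\le n^2$, this is at least $\omega/2$ for large $n$. The ratio is $O(\alpha K^2\beta^2\log n)=O(\alpha\log^7n)$.
\end{proof}

Bhaskara \textit{et al.}~\cite{bccfv} give an $O(n^{1/4+\epsilon})$-approximation for D$k$S for every fixed $\epsilon>0$. It can be used in Step 3, as can any later improvement.

\begin{corollary}
For every fixed $\epsilon>0$, activity maximization under the LT model with $k\ge2$ has a randomized $O(n^{1/4+\epsilon})$-approximation.
\end{corollary}

\subsection{Subcritical Cascades}\label{sec:sub}

The chains in Lemma~\ref{le:encode} depend on the incoming probabilities summing to one. If these sums are bounded away from one, the sets $R(u)$ are small and Algorithm~1 applies again.

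\begin{theorem}\label{th:sub}
Fix $\eta\in(0,1)$, and consider IC networks with $\sum_uB_{u,v}\le1-\eta$ for every $v$. For $k\ge2$, an $\alpha(n,k)$-approximation for D$k$S gives a randomized $O(\alpha(n,k)\log^3n)$-approximation for activity maximization on these networks. The hidden constant depends on $\eta$. The converse reduction holds without loss.
\end{theorem}

\begin{proof}
The converse holds because $B\equiv0$ is allowed. For the other direction, let $K=\lceil2\eta^{-2}\ln(8n^2)\rceil$. Explore $R(u)$ one node at a time, revealing the edges that enter it. Given the past, the number $X$ of live edges revealed in one step is a sum of independent Bernoulli variables with mean at most $1-\eta$. Hence $\E[(1-\eta)^{-X}]\le\eu^\eta$. Put $X=0$ after the exploration ends. If $|R(u)|>K$, then the first $K$ steps reveal at least $K$ live edges. Markov's inequality gives
\[
\Pr[|R(u)|>K]\le\big(\eu^\eta(1-\eta)\big)^K\le\eu^{-\eta^2K/2}\le1/(8n^2).
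\]

Define $q(u,c)=\Pr[c\in R(u)\text{ and }|R(u)|\le K]/K$. This matrix satisfies (F1). With $x$ the indicator vector of $S$, it satisfies (F2) with $\beta=1$ and the additive error allowed in Lemma~\ref{le:quad}. To sample row $u$, draw $R(u)$ and a uniform $i\in\{1,\dots,K\}$, and return the $i$-th node of $R(u)$ if $i\le|R(u)|\le K$. The analysis of Algorithm~1 in Theorem~\ref{th:main} now gives the ratio $O(\alpha K^2\log n)$.
\end{proof}

\section{Related Work}\label{sec:rel}

Kempe \textit{et al.}~\cite{kkt} showed that influence maximization can be approximated within a constant factor under both diffusion models. Borgs \textit{et al.}~\cite{borgs} introduced polling by reverse reachable sets. Wang \textit{et al.}~\cite{wang} formulated activity maximization and applied the sandwich method of Lu \textit{et al.}~\cite{lu} to it. The function $\delta_L$, the polling of edges and the reduction from D$k$S are taken from~\cite{wang}. Guo \textit{et al.}~\cite{guo} extended the problem to general marketing strategies. The guarantees in~\cite{wang,guo} depend on the data.

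D$k$S has been used to show the hardness of several other diffusion problems, including cumulative activation~\cite{shan}, balancing of campaigns~\cite{becker} and multi-cascade influence maximization~\cite{tong}. Those reductions start from D$k$S, whereas Theorems~\ref{th:main} and~\ref{th:sub} reduce to it. For D$k$S itself, Manurangsi~\cite{manu} rules out almost-polynomial ratios under strong assumptions on the time needed for 3SAT. Closest in spirit to Section~\ref{sec:hard} is the work of Chen \textit{et al.}~\cite{amph} on amphibious influence maximization, where two kinds of seeds must cooperate. They use a multi-prover proof system to show that no constant ratio is possible unless $\mathrm{P}=\mathrm{NP}$.

Several of our tools come from other areas. Keeping the records of a random order is the idea behind Cohen's least-element lists~\cite{cohen}. Cutting a path at its node of highest priority is the idea behind hierarchical hub labelings~\cite{hub}. The matrix $\hat P$ is a standard time reversal of a Markov chain. Theorem~\ref{th:flat} combines these with the levels, which make the number of cuts small at both ends of a path. Splitting edge weights into ranges for D$k$S follows Feige \textit{et al.}~\cite{fkp}. The agreement $\Phi$ is a list version of the collision value of Dinur and Steurer~\cite{ds}. Lemma~\ref{le:split} is inspired by the role of small non-expanding sets in the study of unique games~\cite{rs,abs}. The estimate for $\varphi^t$ is the classical survival estimate for a critical branching process.

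\section{Conclusions}\label{sec:con}

We asked whether diffusion makes activity maximization harder than finding dense subgraphs. For budgets $k\ge2$ and randomized algorithms, it costs at most a polylogarithmic factor under the LT model. The same holds under the IC model when the incoming probabilities sum to at most a constant below one. Under the weighted cascade, the diffusion encodes projection games.

We have not shown that the IC problem is strictly harder than the LT problem, since D$k$S may itself be equally hard. By Corollary~\ref{co:hard}, however, extending Theorem~\ref{th:main} to all IC networks would derive polynomial hardness of D$k$S from the Projection Games Conjecture, under randomized reductions. Whether such an extension exists remains open. It would also be useful to find the smallest losses in Theorem~\ref{th:flat}, and to bring the number of polls down to a practical size.

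\end{document}
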